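# STABILITY AND MINIMAX RATES FOR CATEGORICAL EQUIVARIANCE ON COISOMETRIC INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A map between feature diagrams is categorically equivariant, or natural, when it commutes with every restriction map. Enforcing this layer by layer can leave only affine outputs, so one may prefer ordinary networks with a penalty on the commutation defect. We determine when a small defect certifies that a map is nearly natural, and how much data naturality saves. We allow every finite category and arbitrary finite-dimensional outputs. Inputs are coisometric: their restrictions are orthogonal projections up to isometry. First, the distance to the natural maps is at most a constant times the defect, for every output diagram, exactly when the input has finite holonomy. This means that its restrictions generate finitely many partial isometries. The same criterion governs Gaussian mean-square error and, for maps of polynomial growth, uniform error on balls. Second, under finite holonomy we identify an integer $d_*$ that governs learning. When $d_*\ge1$, natural maps in a suitable polynomially weighted Hölder ball of smoothness $s$ have minimax squared risk of order $n^{-2s/(2s+d_*)}$. Noninvertible restrictions can make $d_*$ much smaller than the input dimension. We also find the order of the risk when naturality holds only up to a tolerance.

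## 1 INTRODUCTION

A consistency rule can be built into a network or encouraged by its loss. For rules expressed by restriction maps, the first choice can be costly. Anonymous (2026) shows that the categorical layers of Maruyama (2025) may produce only affine maps, whatever their depth and width. That work repairs the problem on graph local systems whose cycle transports form a finite group. A penalty avoids the barrier, since ordinary networks approximate every continuous target on compact sets. It raises two other questions. Is a network that almost obeys the rule close to a map that obeys it exactly? And what does the rule gain statistically?

Consider three sensors that observe $(x,y)$, $(x,z)$ and $(x,y+z)$, with $x\in\mathbb R^p$ and $y,z\in\mathbb R^q$. Their scalar predictions must satisfy

$$f_1(x,y)+f_2(x,z)=f_3(x,y+z). \tag{1}$$

This is a naturality condition on a four-object poset. Every continuous solution is affine in its second argument, so only functions of $p$ variables remain to be learned. When $p=0$, the stability of (1) follows from Hyers's theorem on additive maps (Hyers, 1941). A general diagram couples many such equations on different spaces, and its solutions need not have a visible parameterization.

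Finite groups offer little guidance. There, the difference between a map and its group average is an average of defects, so stability is immediate. The statistical gain is a constant factor (Tahmasebi & Jegelka, 2023). The categorical version of averaging requires an injective output diagram (Anonymous, 2026, Proposition 7.1), which already excludes (1).

We study coisometric inputs on arbitrary finite categories. Up to the choice of inner products, these are exactly the inputs that carry mutually consistent data distributions with finite, nondegenerate second moments. Following restrictions forwards and backwards moves a subspace of one feature space isometrically onto a subspace of another. We say that the input has *finite holonomy* if only finitely many such partial maps arise. For orthogonal local systems this is the usual condition.

Our first result is that finite holonomy is necessary and sufficient for stability with every output (Theorem 2.2). It covers Gaussian mean-square error, and uniform error on balls for continuous maps of polynomial growth. The constant does not depend on the map, so it is independent of depth, width and Lipschitz constant. In particular, under Gaussian inputs and finite holonomy, penalized population minimizers approach the best natural predictor at a rate inversely proportional to the penalty weight (Corollary 3.3).

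Our second result gives the minimax rate under finite holonomy (Theorem 6.2). Its exponent depends on an integer $d_*$ attached to the pair of diagrams, which equals $p$ in (1). Suppose that $d_*\ge1$, and consider regression with uniform design and Gaussian noise. For weighted Hölder targets with defect at most $\tau$ and a sufficiently large growth exponent, the squared risk has order

$$n^{-2s/(2s+d_*)}+\min\{\tau^2,\;n^{-2s/(2s+D)}\}.$$

Here $D$ is the largest input dimension at an object with nonzero output. A finite category can therefore change the learning exponent, and the formula says how accurately the rule must hold to keep that gain.

The tools are established: Hermite expansions, geometric localization as in many-body scattering, concentration compactness, and metric entropy (Janson, 1997; Graf, 1990; Lions, 1984; Kolmogorov & Tikhomirov, 1959). The new step is a decomposition of the naturality equations along the subspaces that transports preserve. Each piece can be solved separately, and its solutions are exact solutions of the original equations.

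## 2 FEATURE DIAGRAMS, DEFECTS, AND HOLONOMY

Let $\mathcal C$ be a finite category, and let $X,Y:\mathcal C^{\mathrm{op}}\to\mathrm{Vect}_{\mathrm{fd}}$ be real feature diagrams. An arrow $u:b\to a$ gives a restriction $X(u):X(a)\to X(b)$. The *defect* of a family of maps $F_a:X(a)\to Y(a)$ is

$$(\delta F)_u=Y(u)\,F_a-F_b\circ X(u).$$

The continuous families with zero defect form $\mathrm{Nat}_{\mathrm{cts}}(X,Y)$. Fix arbitrary inner products on the spaces $Y(a)$. Constants $c,C>0$ may depend on the diagrams and on the parameters $m,s$ below.

**Coisometric inputs.** We call $X$ *coisometric* if its stalks have inner products for which every adjoint $\iota_u=X(u)^*$ is an isometric embedding. Write $\pi_u=X(u)$. Each $\pi_u$ then sends the standard Gaussian measure $\gamma$ to the standard Gaussian measure.

Conversely, suppose probability measures $\mu_a$ satisfy $X(u)_*\mu_a=\mu_b$ and have invertible second-moment matrices $\Sigma_a$. Then $\Sigma_b=X(u)\Sigma_aX(u)^\top$, so the inner products $\Sigma_a^{-1}$ make $X$ coisometric. For singular $\Sigma_a$, the same holds on the subdiagram spanned by the supports.

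We use three measures of size:

$$\|F\|_\gamma^2=\sum_a\int|F_a|^2\,d\gamma,\qquad \|F\|_{B_\rho}=\max_a\sup_{|x|\le\rho}|F_a(x)|,\qquad [F]_m=\max_a\sup_x\frac{|F_a(x)|}{(1+|x|)^m}.$$

For defects, arrows replace objects. A family has *polynomial growth* if $[F]_m<\infty$ for some $m$. This includes all MLPs with Lipschitz activations.

**Definition 2.1 (Transports and strata).** A *transport* is a finite, possibly empty, composite of embeddings $\iota_u$ and partial inverses $\iota_u^{-1}:\operatorname{im}\iota_u\to X(b)$, taken on its largest domain. Its source and target objects are part of its data. A *stratum* at $a$ is the domain of a transport starting at $a$. The input has *finite holonomy* if there are finitely many distinct transports.

Inverses of transports are transports, so ranges are also strata, and the identity of a stratum is a transport. Hence $X(a)$ is a stratum, and the strata at $a$ are closed under intersection. Moreover, $\iota_u$ identifies the strata at $b$ with the strata at $a$ contained in $\operatorname{im}\iota_u$.

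Finite holonomy holds for orthogonal representations of finite groups, and for orthogonal local systems with finite holonomy group. It holds whenever restrictions only delete and permute coordinates. It also holds whenever every feature extends to a global section, with the quotient inner products of Appendix B. In the last case the angles between subspaces are arbitrary.

**Theorem 2.2 (Stability criterion).** *Let $X$ be a coisometric diagram on a finite category. The following are equivalent.*

1. *$X$ has finite holonomy.*
2. *For every $Y$ there is $C$ such that every $F\in L^2(\gamma)$ satisfies*
$$\inf_{G\in\mathrm{Nat}_{\mathrm{cts}}(X,Y)}\|F-G\|_\gamma\le C\,\|\delta F\|_\gamma .$$
3. *For every $Y$ there is $C$ such that, for every $\rho>0$, every continuous $F$ of polynomial growth satisfies*
$$\inf_{G\in\mathrm{Nat}_{\mathrm{cts}}(X,Y)}\|F-G\|_{B_\rho}\le C\,[\delta F]_0 .$$

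Sections 3 and 4 prove sufficiency, and Section 5 proves necessity.

**Systems.** The proofs use slightly more general equations. A *system* consists of a finite directed graph, Euclidean spaces $X(a)$ and $Y(a)$ at its vertices, and an isometric embedding $\iota_u=\pi_u^*:X(b)\to X(a)$ for each edge $u:b\to a$. Each edge also carries linear maps $A_u,B_u$ from $Y(a),Y(b)$ to a common Euclidean space. The defect is

$$(\delta F)_u=A_uF_a-B_uF_b\circ\pi_u .$$

Diagrams give the case $A_u=Y(u)$, $B_u=\mathrm{id}$. Definition 2.1 applies unchanged.

**Splitting along strata.** Assume finite holonomy and fix a dimension $r$. Consider families with one map $F_{a,E}:X(a)\to Y(a)$ for each $r$-dimensional stratum $E$ at $a$. For $u:b\to a$, define

$$(\delta^rF)_{u,E}=\begin{cases}A_uF_{a,E}-B_uF_{b,E'}\circ\pi_u,&E=\iota_uE',\\ A_uF_{a,E},&E\not\subset\operatorname{im}\iota_u.\end{cases} \tag{2}$$

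Each $r$-dimensional stratum $E'$ at $b$ occurs exactly once as $E$ varies. Summing (2) over $E$ therefore shows that

$$\delta^rF=0\quad\Longrightarrow\quad \delta\Big(\sum\nolimits_EF_{a,E}\Big)_a=0. \tag{3}$$

## 3 A SPECTRAL GAP FOR THE NATURALITY PENALTY

We use the Hermite decomposition $L^2(V,\gamma)=\bigoplus_l\mathrm{Sym}^lV$ (Janson, 1997, Chapters 2–4). A linear contraction $T$ induces a contraction $\Gamma(T)$ that acts as $T^{\otimes l}$ in degree $l$. It satisfies $\Gamma(ST)=\Gamma(S)\Gamma(T)$ and $\Gamma(T)^*=\Gamma(T^*)$. For an isometric embedding $\iota$, we have $\Gamma(\iota)f=f\circ\iota^*$.

Thus $\delta$ is bounded on $L^2(\gamma)$ and preserves Hermite degree. Its kernel is the closed span of its polynomial solutions. The orthogonal projection $\Pi$ onto this kernel also preserves degree.

For a subspace $E\subset V$, let $Q_E^M$ be the orthogonal projection onto $L^2(E,\gamma)\otimes\mathrm{Poly}_{\le M}(E^\perp)$. These functions are arbitrary along $E$ and have degree at most $M$ across it. For $E'\subset X(b)$,

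$$Q^M_{\iota_uE'}\,\Gamma(\iota_u)=\Gamma(\iota_u)\,Q^M_{E'} . \tag{4}$$

**Lemma 3.1.** *Let $E,E'\subset V$ be subspaces, and let $(f_n)$ be bounded in $L^2(V,\gamma)$. If $Q^K_{E\cap E'}f_n\to0$ for every $K$, then $Q_E^MQ_{E'}^{M'}f_n\to0$ for all $M,M'$.*

*Proof.* It suffices to find $\theta<1$ with

$$\big\|Q_E^MQ_{E'}^{M'}(1-Q^K_{E\cap E'})\big\|\le2^{M+M'}\theta^{K+1}.$$

All three projections act as the identity on the tensor factor $L^2(E\cap E',\gamma)$. We may therefore assume $E\cap E'=0$. The last factor then projects onto degrees above $K$.

Let $T_E$ be the identity on $E$ and multiplication by $1/2$ on $E^\perp$. The operator $\Gamma(T_E)$ multiplies by $2^{-i}$ in transverse degree $i$. Hence $Q_E^M=S\,\Gamma(T_E)$ and $Q_{E'}^{M'}=\Gamma(T_{E'})\,S'$, where $S,S'$ preserve degree and have norms at most $2^M,2^{M'}$. A vector whose norm is preserved by $T_ET_{E'}$ lies in both subspaces, so $\theta=\|T_ET_{E'}\|<1$. In degree $l$, the operator $\Gamma(T_ET_{E'})$ has norm at most $\theta^l$. □

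**Theorem 3.2 (Mean-square stability).** *Every system with finite holonomy has a constant $C$ such that $\|F-\Pi F\|_\gamma\le C\|\delta F\|_\gamma$ for all $F\in L^2(\gamma)$.*

*Proof.* We first treat the split equations at bounded transverse degree. Fix $r,M$, and restrict $\delta^r$ to families with $F_{a,E}=Q_E^MF_{a,E}$. Each block of $(\delta^r)^*\delta^r$ is a sum of operators $\Gamma(t)\otimes L$. Here $t$ is a transport from one $r$-dimensional stratum onto another, and $L$ acts between fixed finite-dimensional spaces. By finite holonomy, block operators of this form make up a finite-dimensional algebra. So $(\delta^r)^*\delta^r$ has finite spectrum, and on these families

$$\operatorname{dist}(F,\ker\delta^r)\le C_M\|\delta^rF\|_\gamma. \tag{5}$$

Call a bounded sequence $(F_n)$ *$r$-diffuse* if $Q_E^MF_{n,a}\to0$ for every $M$, every $a$, and every stratum $E$ at $a$ with $\dim E<r$. Suppose $(F_n)$ is $r$-diffuse and $\delta F_n\to0$. We claim that there are bounded $G_n\in\ker\delta$ for which $(F_n-G_n)$ is $(r+1)$-diffuse.

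Fix $M$ and consider the split family $(Q_E^MF_{n,a})_{\dim E=r}$. If $E=\iota_uE'$, then by (4) its defect at $(u,E)$ is $Q_E^M(\delta F_n)_u$, which tends to zero. If $E\not\subset I:=\operatorname{im}\iota_u$, its defect is

$$Q_E^M(\delta F_n)_u+B_u\,Q_E^MQ_I^0\,\Gamma(\iota_u)F_{n,b}.$$

The stratum $E\cap I$ has dimension below $r$. By (4) and diffuseness at $b$, we have $Q^K_{E\cap I}\Gamma(\iota_u)F_{n,b}\to0$ for every $K$. Lemma 3.1 shows that this defect also tends to zero. By (5) and (3), the family

$$S^M_{n,a}=\sum_{\dim E=r}Q_E^MF_{n,a}$$

therefore satisfies $\operatorname{dist}(S_n^M,\ker\delta)\to0$.

If $E\ne E'$ are strata at $a$ with $\dim E\le r=\dim E'$, then $\dim(E\cap E')<r$. Lemma 3.1 gives $Q_E^MQ_{E'}^MF_{n,a}\to0$. Choose $M_n\to\infty$ so slowly that these limits, and the distance limit, still hold with $M=M_n$. Set $G_n=\Pi S_n^{M_n}$.

For a stratum $E$ of dimension at most $r$ and any fixed $M\le M_n$,

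$$Q_E^M\big(F_{n,a}-S^{M_n}_{n,a}\big)=Q_E^MF_{n,a}-\sum_{\dim E'=r}Q_E^M\,Q_E^{M_n}Q_{E'}^{M_n}F_{n,a}.$$

Terms with $E'\ne E$ tend to zero. If $\dim E=r$, the term $E'=E$ cancels the first term. If $\dim E<r$, the first term tends to zero. Since $G_n-S_n^{M_n}\to0$, the claim follows.

If the theorem failed, there would be unit vectors $F_n\perp\ker\delta$ with $\delta F_n\to0$. Every bounded sequence is $0$-diffuse. Apply the claim repeatedly, until $r$ exceeds every stalk dimension. The space $X(a)$ is a stratum and $Q^M_{X(a)}=1$, so the final sequence tends to zero. It differs from $F_n$ by elements of $\ker\delta$, a contradiction. □

Polynomial solutions are dense in $\ker\delta$, so condition 1 of Theorem 2.2 implies condition 2.

**Corollary 3.3 (Penalized ordinary networks).** *Let $X$ be coisometric with finite holonomy, and let $C$ be as in Theorem 3.2. For any target $T\in L^2(\gamma)$ and $\lambda>0$, put*

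$$\mathcal L(F)=\|F-T\|_\gamma^2+\lambda\|\delta F\|_\gamma^2 .$$

*Suppose $F$ consists of one tanh MLP per object, and $\mathcal L(F)$ is within $\eta$ of the infimum over such families of all widths. Then*

$$\|F-\Pi T\|_\gamma\le\sqrt\eta+\frac{\|T-\Pi T\|_\gamma}{1+\lambda/C^2}.$$

*Proof.* Tanh networks are dense in $L^2(\gamma)$ (Hornik, 1991). The infimum is thus the value at the $L^2$ minimizer $F_\lambda=(1+\lambda\delta^*\delta)^{-1}T$. Strong convexity gives $\|F-F_\lambda\|_\gamma^2\le\eta$. On $(\ker\delta)^\perp$, Theorem 3.2 gives $\delta^*\delta\ge C^{-2}$. □

## 4 FROM MEAN-SQUARE TO UNIFORM REPAIR

Mean-square control implies pointwise control only for smooth functions. We therefore split a continuous family into pieces, each smooth across one stratum, and repair each piece one transverse slice at a time. Throughout this section the system has finite holonomy.

**Lemma 4.1 (Natural frequency partition).** *There are finite real measures $\nu_{a,E}$ on $X(a)$, one for each stratum, with all moments finite, such that:*

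1. *$\sum_E\nu_{a,E}$ is the unit mass at zero;*
2. *$(\pi_u)_*\nu_{a,E}$ equals $\nu_{b,E'}$ if $E=\iota_uE'$, and vanishes if $E\not\subset\operatorname{im}\iota_u$;*
3. *$\nu_{a,E}=k_E*\nu'_{a,E}$, where $k_E$ is a Schwartz density on $E^\perp$ with compactly supported Fourier transform, and $\nu'_{a,E}$ is a finite measure with all moments finite.*

*Proof.* Choose $\kappa\ge1$ such that any two strata at the same object satisfy

$$\operatorname{dist}(\xi,E\cap E')\le\kappa\max\{\operatorname{dist}(\xi,E),\operatorname{dist}(\xi,E')\}.$$

Put $R_r=(2\kappa)^{-r}$. Take a smooth even $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $\dim E=r$, let $\varphi_E(\xi)=\varphi(\operatorname{dist}(\xi,E)/R_r)$. Define recursively

$$\psi_{a,0}=1,\qquad\chi_{a,E}=\psi_{a,r}\,\varphi_E\quad(\dim E=r),\qquad\psi_{a,r+1}=\psi_{a,r}-\sum_{\dim E=r}\chi_{a,E}.$$

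We prove two statements by induction on $r$.

- (a) $\psi_{a,r}(\xi)=0$ if $\operatorname{dist}(\xi,E)\le R_{\dim E}$ for some stratum with $\dim E<r$.
- (b) If $\dim E=r$, then $\chi_{a,E}(\xi)=0$ whenever $\operatorname{dist}(\xi,E')\le2R_r$ for a stratum $E'\not\supset E$.

Statement (a) is empty for $r=0$. Assume it for $r$. In the situation of (b), if $\varphi_E(\xi)\ne0$, then $\operatorname{dist}(\xi,E\cap E')\le2\kappa R_r\le R_{\dim(E\cap E')}$. So $\psi_{a,r}(\xi)=0$, proving (b).

Next suppose $\dim E=r$ and $\operatorname{dist}(\xi,E)\le R_r$. Then $\chi_{a,E}(\xi)=\psi_{a,r}(\xi)$, while (b) removes every other term of dimension $r$. Hence $\psi_{a,r+1}(\xi)=0$. Since $\psi_{a,r+1}$ is a multiple of $\psi_{a,r}$, statement (a) follows for $r+1$.

Applying (a) to the stratum $X(a)$ gives $\sum_E\chi_{a,E}=1$. Applying (b) with $E'=\operatorname{im}\iota_u$ gives $\chi_{a,E}\circ\iota_u=0$ when $E\not\subset\operatorname{im}\iota_u$. Because $\iota_u$ preserves distances, induction on $r$ now gives $\psi_{a,r}\circ\iota_u=\psi_{b,r}$ and $\chi_{a,\iota_uE'}\circ\iota_u=\chi_{b,E'}$.

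Each $\varphi_E$ is the Fourier transform of a real Schwartz density $k_E$ on $E^\perp$, understood as a unit mass if $E^\perp=0$. Each $\psi_{a,r}$ is a polynomial in such functions. Let $\nu_{a,E}$ have Fourier transform $\chi_{a,E}$. Pushing forward by $\pi_u$ composes Fourier transforms with $\iota_u$, so all three properties follow. □

**Transverse systems.** Call two strata equivalent if a transport maps one onto the other. Fix an equivalence class of dimension $r$, and choose a linear isometry from $\mathbb R^r$ onto one of its members. Composing it with all transports defined on that member gives a finite set $J$ of *frames* $(a,j)$, with $j:\mathbb R^r\to X(a)$. Every stratum in the class is the image of the same number $h$ of frames.

The *transverse system* of the class has vertex set $J$. At $(a,j)$, its input is $(\operatorname{im}j)^\perp$ and its output is $Y(a)$. For each $u:b\to a$ and $(a,j)\in J$, its defect is

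$$(\delta^\perp f)_{u,j}=\begin{cases}A_uf_{a,j}-B_uf_{b,j'}\circ\pi_u,&j=\iota_uj',\\ A_uf_{a,j},&\operatorname{im}j\not\subset\operatorname{im}\iota_u.\end{cases} \tag{6}$$

In the first case, $\iota_u$ maps $(\operatorname{im}j')^\perp$ isometrically onto $(\operatorname{im}j)^\perp\cap\operatorname{im}\iota_u$, with adjoint the restriction of $\pi_u$. The second case is a loop with identity embedding and $B=0$. Every transport of this system is an original transport restricted to the orthogonal complement of a frame. So the transverse system has finite holonomy.

**Lemma 4.2 (Assembly).** *Let $g^t$, for $t\in\mathbb R^r$, be solutions of the transverse system, with $g^t_{a,j}(z)$ jointly continuous in $(t,z)$. Then*

$$G_a(x)=\frac1h\sum_{j:\,(a,j)\in J}g^{\,j^*x}_{a,j}(x-jj^*x) \tag{7}$$

*is a continuous solution of the original system.*

*Proof.* Apply $A_u$. By (6), terms with $\operatorname{im}j\not\subset\operatorname{im}\iota_u$ vanish. The remaining frames are $j=\iota_uj'$, with $j'$ ranging over the frames at $b$. For these, $j^*x=j'^*\pi_ux$ and $\pi_u(x-jj^*x)=\pi_ux-j'j'^*\pi_ux$. Thus $A_uG_a(x)=B_uG_b(\pi_ux)$. □

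**Theorem 4.3 (Uniform repair).** *For a system with finite holonomy, there is a linear map $F\mapsto G$ from continuous families of polynomial growth to continuous solutions such that, for every $m\ge0$,*

$$\|F-G\|_{B_1}\le C_m\,[\delta F]_m .$$

*Proof.* Put $F_{a,E}=\nu_{a,E}*F_a$. Lemma 4.1 gives $\sum_EF_{a,E}=F_a$ and, for $r=\dim E$,

$$(\delta^rF)_{u,E}=\nu_{a,E}*(\delta F)_u .$$

By the factor $k_E$, all derivatives of $F_{a,E}$ along $E^\perp$ are continuous and have polynomial growth. Each such derivative of the displayed defect is bounded by $C[\delta F]_m(1+|x|)^m$.

Fix a class of strata, and define slices $f^t_{a,j}(z)=F_{a,\operatorname{im}j}(jt+z)$. Comparing (2) and (6) gives

$$(\delta^\perp f^t)_{u,j}(z)=(\delta^rF)_{u,\operatorname{im}j}(jt+z).$$

Let $g^t$ be the $L^2(\gamma)$ projection of $f^t$ onto $\ker\delta^\perp$.

Write $f_l$ for the component of Hermite degree $l$, and set $\|f\|_{(k)}^2=\sum_l(1+l)^k\|f_l\|_\gamma^2$. Since $\|\nabla^if_l\|_\gamma^2=l(l-1)\cdots(l-i+1)\|f_l\|_\gamma^2$, this norm is equivalent to the Gaussian Sobolev norm of order $k$. Fix an integer $k$ larger than every stalk dimension. By Sobolev embedding, $\|\cdot\|_{(k)}$ controls the supremum on each ball.

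Applying Theorem 3.2 to the transverse system in each degree gives $\|f^t-g^t\|_{(k)}\le C\|\delta^\perp f^t\|_{(k)}$. Hence

$$\sup_{|t|\le1,\ |z|\le1}\big|f^t_{a,j}(z)-g^t_{a,j}(z)\big|\le C_m[\delta F]_m. \tag{8}$$

By dominated convergence, $t\mapsto f^t$ is continuous in $\|\cdot\|_{(k)}$. The projection is a contraction in that norm, so $g^t_{a,j}(z)$ is jointly continuous and solves (6) pointwise.

Assemble $g$ by (7). The same formula applied to $f$ returns the sum of $F_{a,E}$ over the class. Summing over all classes and using (8) completes the proof. □

Defects commute with dilation of the input. Applying the theorem to $F(\rho\,\cdot)$ therefore gives

$$\inf_{G\in\mathrm{Nat}_{\mathrm{cts}}(X,Y)}\|F-G\|_{B_\rho}\le C_m\max_u\sup_x\frac{|(\delta F)_u(x)|}{(1+|x|/\rho)^m}.$$

The case $m=0$ is condition 3 of Theorem 2.2. Larger $m$ shows that defects far outside the ball can be discounted at any polynomial rate.

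## 5 INFINITE HOLONOMY DEFEATS BOTH ESTIMATES

We first reduce infinite holonomy to a single loop. We then build an output diagram that imposes only the equations along that loop.

**Lemma 5.1.** *If $X$ has infinite holonomy, some transport maps a stratum onto itself and has infinite order.*

*Proof.* Let $r$ be the largest rank attained by infinitely many transports. Write a transport of rank $r$ as a word in the maps $\iota_u^{\pm1}$. Its shortest initial segment of rank $r$ has the same domain. That segment is either empty or a transport of larger rank followed by one letter. So there are finitely many strata of dimension $r$.

The rank-$r$ transports form an infinite groupoid on these strata. It is generated by the finitely many restrictions of the $\iota_u$ to them. Some vertex group is therefore infinite and finitely generated. A finitely generated real matrix group in which every element has finite order is finite (Schur, 1911). □

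**Proposition 5.2 (Small defect far from naturality).** *Let $X$ be coisometric with infinite holonomy. There are an output diagram $Y$, a constant $c>0$, and uniformly bounded continuous families $F_n$ with $[\delta F_n]_0\to0$, such that every $G\in\mathrm{Nat}_{\mathrm{cts}}(X,Y)$ satisfies $\|F_n-G\|_\gamma\ge c$ and $\|F_n-G\|_{B_1}\ge c$.*

*Proof.* Let $H\in O(E)$ be the transport from Lemma 5.1, and let its word pass through objects $a_0,\dots,a_k=a_0$. Initial segments give isometric embeddings $t_i:E\to X(a_i)$, with $t_k=t_0H$. At each step, either $t_{i+1}=\iota_ut_i$ or $t_i=\iota_ut_{i+1}$.

Consider scalar functions $f_i$ on $X(a_i)$, with $f_k=f_0$. In the two cases, respectively, impose

$$f_{i+1}=f_i\circ\pi_u\qquad\text{or}\qquad f_i=f_{i+1}\circ\pi_u. \tag{9}$$

For an exact solution $g$, the function $g_i\circ t_i$ is independent of $i$. So is $\Gamma(t_i)^*g_i$, when $g\in L^2(\gamma)$. Both functions on $E$ are therefore $H$-invariant.

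Since $H$ has infinite order, it rotates some plane in $E$ through an angle $\alpha$ with $\alpha/\pi$ irrational. Let $(R,\vartheta)$ be the polar coordinates of the projection onto this plane. For an integer $q\ge1$, put

$$\phi_q=\min(1,R)\cos(q\vartheta),\qquad f_i=\phi_q\circ t_i^*\quad(0\le i<k).$$

These functions satisfy (9) except at the last step, where the error is at most $\varepsilon_q=|e^{\mathrm iq\alpha}-1|$. Along a subsequence, $\varepsilon_q\to0$.

A continuous $H$-invariant function is constant on the unit circle of the plane, while $\phi_q$ takes both values $\pm1$ there. Also, $\phi_q$ is a sum of eigenfunctions of $H$ with eigenvalues $e^{\pm\mathrm iq\alpha}\ne1$, so it is orthogonal to invariant functions. Every continuous solution of (9) thus satisfies

$$\|f_0-g_0\|_{B_1}\ge1,\qquad\|f_0-g_0\|_\gamma\ge\|\phi_q\|_\gamma=\|\phi_1\|_\gamma. \tag{10}$$

It remains to express (9) as naturality. We use the coinduced diagrams underlying the arrow bundles of Maruyama (2025) and Anonymous (2026). Let $I_b(e)=\prod_{v:b\to e}\mathbb R$, with $(I_b(w)y)_v=y_{w\circ v}$. A function $f$ on $X(b)$ gives a natural map $\tilde f:X\to I_b$, by $\tilde f_e(x)_v=f(X(v)x)$. Every natural map into $I_b$ arises in this way from its identity coordinate. For $u:b\to a$, the natural linear map $I_b\to I_a$ given by $y\mapsto(y_{v\circ u})_v$ corresponds to $f\mapsto f\circ\pi_u$.

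The differences of the two sides of (9) therefore define a natural linear map $\Lambda$ from $I=\bigoplus_{i<k}I_{a_i}$ to another sum of coinduced diagrams. Put $Y=\ker\Lambda$. Continuous natural maps $X\to Y$ are exactly the continuous solutions of (9).

For our approximate solution, $\tilde f:X\to I$ is natural, and every coordinate of $\Lambda\tilde f$ is bounded by $\varepsilon_q$. Let $F_e$ be the orthogonal projection of $\tilde f_e$ onto $Y(e)$. Then $[F-\tilde f]_0\le C\varepsilon_q$, and hence $[\delta F]_0\le C\varepsilon_q$. By (10), both distances from $F$ to $\mathrm{Nat}_{\mathrm{cts}}(X,Y)$ stay bounded below once $\varepsilon_q$ is small. □

This completes the proof of Theorem 2.2. For this output, zero is not isolated in the spectrum of $\delta^*\delta$. The operator $(1+\lambda\delta^*\delta)^{-1}-\Pi$ then has norm one for every $\lambda$. Thus no penalty weight gives a guarantee like Corollary 3.3 that is uniform over targets.

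## 6 THE DIMENSION THAT GOVERNS LEARNING

Let $X$ be coisometric with finite holonomy. Suppose $P$ is a polynomial solution of a transverse system of dimension $r$, and $q:\mathbb R^r\to\mathbb R$ is any continuous function. Lemma 4.2 shows that

$$G^q_a(x)=\sum_{j:\,(a,j)\in J}q(j^*x)\,P_{a,j}(x-jj^*x) \tag{11}$$

is natural. It consists of a free scalar gate on $r$ variables multiplying fixed polynomial vector features. The largest such $r$ determines the learning rate.

**Definition 6.1 (Effective dimension).** A stratum is *active* if the transverse system of its class has a nonzero polynomial solution. The *effective dimension* $d_*(X,Y)$ is the largest dimension of an active stratum, or zero if there is none.

Put $D=\max\{\dim X(a):Y(a)\ne0\}$, so that $d_*\le D$ for nonzero $Y$. Let $m_0$ be the least degree of a nonzero polynomial solution over the active strata of dimension $d_*$.

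**Regression model.** Fix $s>0$ and $m\ge0$. For $\tau\ge0$, define

$$\mathcal F_\tau=\Big\{F:\ \|F_a\|_{C^s(B(z,1))}\le(1+|z|)^m\ \text{ for all }a,z,\qquad[\delta F]_m\le\tau\Big\}.$$

Here $C^s$ is the usual Hölder norm, with a Lipschitz condition on the derivatives of order $s-1$ when $s$ is an integer. The members of $\mathcal F_0$ are exactly natural. The weight accommodates solutions that are forced to grow, such as $\langle a(x),y\rangle$ in (1).

At each object we observe $n$ independent pairs $(x,F_a(x)+\zeta)$. The input $x$ has the uniform law $\mu_a$ on the unit ball, and $\zeta$ is independent standard Gaussian noise. The minimax risk is

$$\mathcal R_n(\tau)=\inf_{\hat F}\ \sup_{F\in\mathcal F_\tau}\ \mathbb E\sum_a\|\hat F_a-F_a\|^2_{L^2(\mu_a)} .$$

**Theorem 6.2 (Minimax rate).** *Let $X$ be coisometric with finite holonomy on a finite category, and let $Y$ be any diagram with $d_*(X,Y)\ge1$. Fix $s>0$ and $m\ge m_0$. Then, with constants independent of $n\ge1$ and $\tau\ge0$,*

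$$\mathcal R_n(\tau)\asymp n^{-2s/(2s+d_*)}+\min\big\{\tau^2,\ n^{-2s/(2s+D)}\big\}.$$

*Proof.* Appendix A proves the lower bound by varying the gate in (11). For the upper bound, take $F\in\mathcal F_\tau$ and write $F_a=\sum_EF_{a,E}$ as in Theorem 4.3. If $E$ is inactive, its transverse kernel is zero, so $g^t=0$. Then (8) gives $|F_{a,E}|\le C\tau$ on the unit ball.

Now let $E$ be active, so $\dim E\le d_*$, and consider one scalar coordinate of $F_{a,E}=k_E*F'$. Here $F'=\nu'_{a,E}*F_a$ obeys the Hölder bound in the definition of $\mathcal F_\tau$, up to a constant. For every multi-index $\alpha$ on $E^\perp$,

$$\int|\partial^\alpha k_E(z)|\,(1+|z|)^m\,dz\le C^{1+|\alpha|}.$$

Indeed, $\xi^\alpha\hat k_E(\xi)$ has fixed compact support, and its derivatives of any fixed order are bounded by $C^{1+|\alpha|}$. Taylor expansion across $E$ therefore gives, for $t\in E$ and $z\in E^\perp$ in the unit balls,

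$$F_{a,E}(t+z)=\sum_\alpha g_\alpha(t)\,z^\alpha,\qquad\|g_\alpha\|_{C^s}\le c_\alpha:=\frac{C^{1+|\alpha|}}{\alpha!}.$$

On a unit ball of dimension at most $d_*$, the $C^s$ ball of radius $c$ has a uniform $\eta$-net of logarithmic size at most $C(c/\eta)^{d_*/s}$ (Kolmogorov & Tikhomirov, 1959). For $\eta\ge c$, the zero function suffices. Approximate $g_\alpha$ to accuracy $\varepsilon\sqrt{c_\alpha}/\sum_\beta\sqrt{c_\beta}$. Only finitely many coefficients need a nonzero approximant. The total error is at most $\varepsilon$, and the total logarithmic size is at most

$$C\varepsilon^{-d_*/s}\sum_\alpha c_\alpha^{\,d_*/(2s)}\le C'\varepsilon^{-d_*/s}.$$

Summing over strata, each scalar coordinate of $\mathcal F_\tau$ has a uniform $C(\varepsilon+\tau)$-net $\mathcal N$ on the unit ball, with $\log|\mathcal N|\le C\varepsilon^{-d_*/s}$. Clip its members to $[-1,1]$.

For a bounded target $f$ and Gaussian noise, least squares over a finite bounded class $\mathcal N$ has risk at most

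$$C\Big(\min_{g\in\mathcal N}\|g-f\|^2_{L^2(\mu_a)}+\frac{1+\log|\mathcal N|}{n}\Big);$$

see, for example, Schmidt-Hieber (2020, Lemma 4). Taking $\varepsilon=n^{-s/(2s+d_*)}$ gives risk at most $C(n^{-2s/(2s+d_*)}+\tau^2)$. A net of the whole Hölder ball gives $Cn^{-2s/(2s+D)}$ in the same way. The better of the two estimators proves the bound. □

When $d_*<D$, the full gain persists exactly when $\tau=O(n^{-s/(2s+d_*)})$. The defect must be no larger in order than the estimation error one hopes to achieve.

**Reading off the exponent.** A *global section* of $Y$ is a family $y_a\in Y(a)$ with $Y(u)y_a=y_b$ for every $u:b\to a$. If each input feature is a view of one global state, such sections determine $d_*$.

**Corollary 6.3 (Shared information).** *Suppose the space $V$ of global sections of $X$ maps onto every stalk. Fix an inner product on $V$, and identify $X(a)$ with the orthogonal complement $W_a$ of the kernel of evaluation at $a$. Then $X$ is coisometric with finite holonomy. If $Y$ has a nonzero global section, then $m_0=0$ and*

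$$d_*(X,Y)=\max_{y\ne0}\ \dim\bigcap_{a:\,y_a\ne0}W_a ,$$

*where $y$ ranges over the global sections of $Y$.*

Appendix B gives the proof. In (1), a nonzero consistent output involves at least two sensors, and any two share only $x$. Thus $d_*=p$, however large $q$ is.

For another example, let $k$ sensors observe a state in $\mathbb R^D$, the $i$th modulo a line $\mathbb Rv_i$, with the $v_i$ in general position. Require their scalar outputs to form a word of a linear code with minimum distance $\Delta<D$. Then $d_*=D-\Delta$: the distance of the code is subtracted from the dimension.

By contrast, take self-maps of a zero-bottom orthogonal local system with finite holonomy. The full stalk is active, since $P_{a,j}=jt_0$ solves (6) for each fixed $t_0$. So $d_*=D$, and the invertible restrictions leave the exponent unchanged.

## 7 DISCUSSION

**Position relative to prior work.** Maruyama (2025) proves universality when the output admits a linear reconstruction. Anonymous (2026) exhibits barriers when it does not, and characterizes scalar-gated closures on orthogonal graph local systems with finite holonomy. Neither gives a stability criterion or a learning rate. Definition 2.1 extends the finite-holonomy hypothesis to noninvertible coisometric restrictions, and Theorem 2.2 shows that it is exactly what stability requires. No hypothesis is placed on the output. Olave & Munch (2026) also measure failure of naturality by a loss, in order to bound interleaving distances.

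Stability of functional equations goes back to Hyers (1941). The closest analytic results concern sums of functions with prescribed translation invariances on a single space. They include closed-range results for ridge functions (Petersen et al., 1979; Boman, 1984), periodic decompositions (Laczkovich & Révész, 1990), and the repair of approximate solutions on compact abelian groups (Austin, 2013). Our equations are vector-valued, live on several spaces, and need not share a translation group. Lemma 3.1 extends the Gaussian maximal-correlation estimate of Gebelein (1941). The nested tubes in Lemma 4.1 follow the idea of many-body partitions of unity (Graf, 1990).

Tahmasebi & Jegelka (2023) show that, in invariant kernel regression, finite groups multiply the effective sample size, while positive-dimensional groups reduce the dimension. Stone (1985) obtains reduced exponents by assuming an additive model. Here the lower-dimensional structure is derived from finitely many restriction equations. Petrache & Trivedi (2023) study approximation and generalization under approximate group equivariance.

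**Limitations and next questions.** The stability constant comes from a compactness argument and is not explicit. The mean-square estimate is proved only for Gaussian inputs. The criterion concerns all outputs at once, and a particular output may be stable despite infinite holonomy. Coisometry cannot simply be dropped: Appendix C gives an unstable diagram with surjective restrictions and finite holonomy. Theorem 6.2 does not cover $d_*=0$ or infinite holonomy. Its estimator searches a finite net, and we do not claim that gradient training attains the rate.

**Conclusion.** For coisometric inputs, finite holonomy decides whether a naturality defect controls the distance to natural maps for every output. Under that condition, the same decomposition identifies the number of variables on which a natural map can depend freely. When this number is positive, it is the dimension in the minimax rate.

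## REPRODUCIBILITY STATEMENT

All new results are proved in the text and appendices, using the cited classical theorems. There are no experiments, and the proofs have not been machine-checked.

## REFERENCES

Anonymous. Expressivity barriers in categorical equivariant networks. Under review at ICLR 2027, 2026.

Tim Austin. Partial difference equations over compact Abelian groups, I: modules of solutions. arXiv:1305.7269, 2013.

Jan Boman. On the closure of spaces of sums of ridge functions and the range of the X-ray transform. *Annales de l'Institut Fourier*, 34(1):207–239, 1984.

Hans Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik*, 21:364–379, 1941.

Gian Michele Graf. Asymptotic completeness for N-body short-range quantum systems: a new proof. *Communications in Mathematical Physics*, 132:73–101, 1990.

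Kurt Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4:251–257, 1991.

Donald H. Hyers. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 27:222–224, 1941.

Svante Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Andrey N. Kolmogorov and Vladimir M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

Miklós Laczkovich and Szilárd Révész. Decompositions into periodic functions belonging to a given Banach space. *Acta Mathematica Hungarica*, 55:353–363, 1990.

Pierre-Louis Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, 1:109–145, 1984.

Yoshihiro Maruyama. Categorical equivariant deep learning: Category-equivariant neural networks and universal approximation theorems. arXiv:2511.18417, 2025.

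Astrid A. Olave and Elizabeth Munch. Bounding the interleaving distance on concrete categories using a loss function. arXiv:2601.09034, 2026.

Bent E. Petersen, Kennan T. Smith, and Donald C. Solmon. Sums of plane waves, and the range of the Radon transform. *Mathematische Annalen*, 243:153–161, 1979.

Mircea Petrache and Shubhendu Trivedi. Approximation-generalization trade-offs under (approximate) group equivariance. In *Advances in Neural Information Processing Systems*, 2023.

Johannes Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48:1875–1897, 2020.

Issai Schur. Über Gruppen periodischer linearer Substitutionen. *Sitzungsberichte der Preussischen Akademie der Wissenschaften*, pp. 619–627, 1911.

Charles J. Stone. Additive regression and other nonparametric models. *Annals of Statistics*, 13:689–705, 1985.

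Behrooz Tahmasebi and Stefanie Jegelka. The exact sample complexity gain from invariances for kernel regression. In *Advances in Neural Information Processing Systems*, 2023.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A THE MINIMAX LOWER BOUND

We use two standard facts (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). For $M\ge8$, there are at least $2^{M/8}$ binary words of length $M$ with pairwise Hamming distances at least $M/8$. Suppose the corresponding targets have pairwise squared distances at least $cA^2$. If their Kullback–Leibler divergences are at most a sufficiently small multiple of $M$, then the minimax squared risk is at least $c'A^2$.

**Exactly natural targets.** Choose an active class of dimension $r=d_*$ and a nonzero polynomial solution $P$ of degree $m_0$. Fix an object $a$ at which some $P_{a,j}$ is nonzero. We must prevent cancellation between the terms of (11).

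Distinct frames at $a$ with the same image differ by one of finitely many nonidentity elements $O\in O(r)$. Choose a small cube $U$, inside the ball of radius $1/2$ in $\mathbb R^r$, with $OU\cap U=\varnothing$ for all of them. This is possible near any point outside their fixed subspaces.

For each ordered pair $(j,j')$ of frames at $a$ with different images, choose $v_{jj'}\perp\operatorname{im}j'$ with $j^*v_{jj'}\ne0$. Such a vector exists because the two images have equal dimension. Starting from a nonzero smooth bump $\beta_0$ on $\mathbb R^r$, put

$$\beta=\Big(\prod_{(j,j')}\partial_{j^*v_{jj'}}\Big)\beta_0 .$$

The Fourier transform shows that $\beta\ne0$. For large $\lambda$, choose $M\asymp\lambda^r$ points $t_i$ such that the functions $\beta(\lambda(t-t_i))$ have disjoint supports in $U$. For a binary word $\omega$, set

$$q_\omega(t)=A\sum_i\omega_i\,\beta(\lambda(t-t_i)),\qquad A=c_0\lambda^{-s}.$$

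Since $m\ge m_0$, a small constant $c_0$ ensures $G^{q_\omega}\in\mathcal F_0$.

Let $q=q_\omega-q_{\omega'}$ for two words at distance at least $M/8$. Then $\int q^2\ge cA^2$. Take a smooth weight $0\le w\le1$, supported in the unit ball of $X(a)$ and equal to one on the ball of radius $3/4$. Expand $\int w|G_a^q|^2$ using (11).

The diagonal terms are nonnegative, and a term with $P_{a,j}\ne0$ is at least $cA^2$. Cross terms between frames with the same image vanish by the choice of $U$.

For frames with different images, put $v=v_{jj'}$. The form of $\beta$ gives $q(j^*x)=\lambda^{-1}\partial_v[\tilde q(j^*x)]$ with $|\tilde q|\le CA$. On the other hand, $q(j'^*x)$ is constant along $v$. Integration by parts puts the derivative on $w$ and the fixed polynomials, so this cross term is $O(A^2/\lambda)$.

For $\lambda$ above a fixed threshold, the targets are thus separated by $cA^2$ in squared loss. All their components are bounded by $CA$ on the unit balls, so the divergences are at most $CnA^2$. Take $\lambda=\lambda_0n^{1/(2s+r)}$, with $\lambda_0$ a large constant. Then $CnA^2$ is a small multiple of $M$, and

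$$\mathcal R_n(\tau)\ge\mathcal R_n(0)\ge c\,n^{-2s/(2s+d_*)}.$$

**The tolerance term.** Let $\tau>0$, and choose $a$ with $\dim X(a)=D$ and $Y(a)\ne0$. Set every other component to zero. At $a$, multiply a fixed unit output vector by binary combinations of $M\asymp\lambda^D$ disjoint bumps in the unit ball. Give them width $1/\lambda$ and height $A$, where

$$\lambda=\lambda_0n^{1/(2s+D)},\qquad A=c_0\min\{\tau,\lambda^{-s}\}.$$

Their defects are bounded everywhere by $CA$, so they belong to $\mathcal F_\tau$ for small $c_0$. The same two facts give $\mathcal R_n(\tau)\ge c\min\{\tau^2,n^{-2s/(2s+D)}\}$. Combining the two bounds completes the proof of Theorem 6.2. □

## B INPUTS GENERATED BY GLOBAL SECTIONS

We prove Corollary 6.3. Under the stated identification, each $\iota_u$ is an inclusion $W_b\subset W_a$, and $\pi_u$ is the orthogonal projection. A transport is the identity on the intersection of the spaces $W_a$ along its path. There are finitely many such intersections, so the holonomy is finite.

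For a stratum $E$ at $a$, let $O$ be the connected component of $a$ in the full subcategory $\{b:E\subset W_b\}$. The class of $E$ has one frame at each object of $O$, with transverse input $W_b\cap E^\perp$.

For $v\in V\cap E^\perp$, the projections of $v$ onto these inputs are compatible with restriction, and they exhaust each input as $v$ varies. Differentiation along them preserves (6). If a polynomial solution is nonconstant, some such derivative is a nonzero solution of lower degree. An active stratum therefore has a nonzero constant solution $(y_b)_{b\in O}$.

Extend this solution by zero, and consider $u:b\to e$. If $b\in O$, then $e\in O$, and (6) gives $Y(u)y_e=y_b$. If only $e$ lies in $O$, then (6) gives $Y(u)y_e=0$. If neither does, both vectors vanish. So $y$ is a global section, and $E\subset W_b$ wherever $y_b\ne0$. This bounds $d_*$ above by the stated maximum.

Conversely, let $y$ be a nonzero global section, and put $E_0=\bigcap_{y_a\ne0}W_a$. Choose a component $O$ of $\{b:E_0\subset W_b\}$ on which $y$ is nonzero. A path visiting all of $O$ shows that $E=\bigcap_{b\in O}W_b\supset E_0$ is a stratum whose class is indexed by $O$. If $u:b\to e$ has $e\in O$ and $b\notin O$, then $E_0\not\subset W_b$, so $y_b=0$. Thus $y|_O$ solves (6), and $E$ is active. This proves the formula and shows that $m_0=0$. □

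## C AN UNSTABLE DIAGRAM WITHOUT COISOMETRY

Take a poset with three minimal objects and two maximal objects, each maximal object lying above all three minimal ones. The inputs are $\mathbb R^2$ at minimal objects and $\mathbb R^3$ at maximal objects. From the first maximal object, the restrictions send $(x,y,z)$ to $(x,y)$, $(x,z)$ and $(x,y+z)$. From the second, they send it to $(x,y)$, $(x,z)$ and $(x,x+y+z)$.

The outputs are $\mathbb R$ at minimal objects and $\{(\alpha,\beta,\alpha+\beta)\}$ at maximal objects, with coordinate restrictions. Naturality amounts to

$$f_1(x,y)+f_2(x,z)=f_3(x,y+z)=f_3(x,x+y+z).$$

All input restrictions are surjective, so transports can be defined on the dual spaces using transposes. At each maximal object, the three dual planes meet pairwise in the line spanned by $dx$. A transport that visits two minimal objects is the identity on that line. Every other transport follows a path in a tree. The holonomy is therefore finite.

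With $\varphi$ as in Lemma 4.1, put $f_i(x,w)=\varphi(x/\varepsilon)\,w$, and use $(f_1,f_2,f_1+f_2)$ at both maximal objects. The only nonzero defect has size $|x|\varphi(x/\varepsilon)\le2\varepsilon$.

An exact continuous solution satisfies $g_3(x,w+x)=g_3(x,w)$. Taking $x=w/k$ gives $g_3(w/k,w)=g_3(w/k,0)$, and letting $k\to\infty$ shows that $g_3(0,\cdot)$ is constant. Since $f_3(0,w)=w$, the uniform distance on the unit ball is at least one for every $\varepsilon$. Hence finite holonomy alone does not imply condition 3 of Theorem 2.2.
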